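\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Qv}{\mathbf{Q}}
\newcommand{\ov}{\mathbf{0}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\Ed}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Coupon-Collector Proof of the $d^2\log n$ Law for Learning Interference Graphs}
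\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmitters that can hear each other take turns, so a record of who
transmitted when carries information about the interference graph of a
wireless network. Yang, Draper and Nowak proved that order $d^2\log n$
such snapshots are necessary and sufficient to learn a graph with $n$
nodes and maximum degree $d$. Their proof of necessity calculates the
exact distribution of a snapshot under a family of graphs, bounds a
Kullback--Leibler divergence, and invokes a general theorem on multiple
hypothesis testing.

We give a short proof that needs none of these steps. If two cliques are
joined by an unknown part of a matching, a snapshot depends on at most
one pair of the matching, and a pair that never comes up can only be
guessed. The lower bound is thus a coupon-collector estimate. We recover
the original theorem with its constants and its whole parameter range,
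and obtain the sharp order in the traffic intensity and the error
probability as well. The same argument gives the lower bound for hidden
terminals. We also correct the accompanying upper bound for hidden
terminals.
\end{abstract}

\section{Introduction}\label{sec:intro}

To assign channels or schedule transmissions, a network operator needs to
know which access points (APs) disturb one another. Passive methods such
as PIE~\cite{pie} extract this information from the traffic that the
network already carries. Their cost is the time spent watching.

Yang, Draper and Nowak~\cite{ydn} determined this time in a model of
carrier sense multiple access with collision avoidance (CSMA/CA). Their
main result, Theorems~1 and~2 of~\cite{ydn}, says that order $d^2\log n$
observations are sufficient and necessary when each of $n$ APs hears at
most $d$ others. Sufficiency is a union bound, and nearly all the work
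goes into necessity. The difficulty is that an extra edge does more than
forbid one pair of transmissions. The AP that is silenced leaves the
channel to another AP, so the probabilities of many patterns change.
In~\cite{ydn} these changes are computed case by case, a divergence is
estimated from them, and \cite[Theorem~2.5]{tsybakov} is applied.

We avoid this calculation by telling the estimator all the traffic
statuses and back-off times. The protocol then becomes a deterministic
procedure that inspects certain pairs of nodes to see whether they are
adjacent. We choose a family of graphs, with more than $n/4$ optional
edges, in which the optional edges inspected do not depend on the graph.
Each is inspected with probability at most $1/d^2$ per observation, and
it takes order $d^2\log n$ observations to inspect them all. The proof
uses no outside theorem, and the only probability we compute from the
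protocol is that of a given node being the first contender in a given
set.

The closest argument we know is the lower bound of Bresler, Gamarnik and
Shah~\cite[Theorem~2.2]{bgs} for learning a hard-core model. They add one
edge to a union of stars, note that all such graphs consistent with the
data are equally likely, and use a second moment bound to find
unwitnessed pairs in a matching of non-edges. Equality of the likelihoods
comes from the hard-core formula. It fails under CSMA/CA for the reason
just described, and our construction takes its place. Several other
ingredients are also borrowed. The estimators, the use of disjoint
cliques, and the event behind Lemma~\ref{lem:pair} are from~\cite{ydn}. A
uniform prior on a cube of hypotheses is Assouad's device~\cite{assouad},
and the principle that unseen bits must be guessed is standard in
learning theory~\cite{ehkv}. The occupancy inequality in
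Lemma~\ref{lem:guess}, which we prove directly, is an instance of
negative dependence for balls and bins~\cite{dr}.

Theorems~3 and~4 of~\cite{ydn} concern hidden terminals. They are not
needed for the main result, but we treat them too. The lower bound
follows from the same lemma as before. The upper bound does not hold as
printed. We give a counterexample and prove a version of the same order
in $d$ and $n$.

Throughout, logarithms are natural. Bold letters denote vectors indexed
by the APs, and $\Xv_{\Sc}$ is the restriction of $\Xv$ to a set $\Sc$.
Section~\ref{sec:form} recalls the model, Section~\ref{sec:main} states
the results, and Section~\ref{sec:concl} concludes. The proofs are in the
appendices, of which \ref{apx:upper}--\ref{apx:cor} contain the entire
proof of the main result.

\section{Problem Formulation}\label{sec:form}

The model is that of~\cite{ydn}. We describe the protocol, the graphs,
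the estimators and the statistical assumptions in turn.

\subsection{CSMA/CA protocol and ACK/NACK mechanism}

A set $\Vc$ of $n$ APs operates in sessions $t=1,2,\ldots$. We omit $t$
when discussing one session. AP $i$ has a traffic status
$Q_i\in\{0,1\}$ and a back-off time $T_i$, and is a \emph{contender} if
$Q_i=1$. The contenders act in increasing order of back-off time. Each
one transmits unless it hears an AP that is already transmitting. We set
$X_i=1$ if $i$ transmits and $X_i=0$ otherwise. The feedback $Y_i$ is $1$
for a successful transmission, $0$ for a failed one, and $\varnothing$
when $X_i=0$.

\subsection{Interference Graph}

The undirected \emph{direct} interference graph $G_D=(\Vc,\Ec_D)$ joins
the APs that hear each other. The set of neighbors of $i$ is $\Nc_i$, and
$\Gc_d$ is the class of graphs on $\Vc$ with maximum degree at most $d$.

The directed \emph{hidden} interference graph $G_H=(\Vc,\Ec_H)$ has an
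arc $(i,j)$ when $i$ and $j$ are nonadjacent in $G_D$ but $i$ can make a
transmission of $j$ fail. Put $\Sc_j=\{i:(i,j)\in\Ec_H\}$. The class
$\Hc_s(G_D)$ consists of the hidden graphs with $|\Sc_j|\le s$ for all
$j$. Both $d$ and $s$ are positive integers.

\subsection{Inference Problem and Algorithm}

An estimator of $G_D$ sees $\Xv(1),\ldots,\Xv(k)$. An estimator of $G_H$
also sees $\Yv(1),\ldots,\Yv(k)$. Our lower bounds apply to all
estimators, including randomized ones. The upper bounds concern the two
proposed in~\cite{ydn}.

The \emph{elimination estimator} declares $i$ and $j$ adjacent in $G_D$
exactly when they never transmitted together. The \emph{hitting set
estimator} takes as $\hat{\Sc}_j$ a smallest subset of
$\Vc\setminus\{j\}$ that contains a transmitter from every session in
which $j$ failed. Ties are broken uniformly at random.

\subsection{Statistical Model}

\begin{Assumption}\label{ass}\hspace{1em}
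\begin{enumerate}
\item[(i)] All the $Q_i(t)$ and $T_i(t)$ are independent. The $Q_i(t)$
are Bernoulli with parameter $p\in(0,1)$, and the $T_i(t)$ are uniform on
a common interval.
\item[(ii)] The pairs $(\Xv(t),\Yv(t))$ are i.i.d. A transmission of $j$
can fail only if a member of $\Sc_j$ transmits. There is a
$p_{\min}\in(0,1)$ such that, for all $i\in\Sc_j$ and
$\Sc\subseteq\Vc\setminus\{i,j\}$,
\begin{equation}\label{eq:pmin}
\Pd(Y_j=0\mid X_i=X_j=1,\ \Xv_{\Sc}=\ov)\ge p_{\min}.
\end{equation}
\end{enumerate}
\end{Assumption}

Part (ii) is used only for hidden interference.

The \emph{leader} of a set of APs is its earliest contender, if it has a
contender. Leaders of disjoint sets are independent, and they do not
depend on the graph. By symmetry, a given member of a set of size $m$ is
its leader with probability
\[
q_m=\frac{1-(1-p)^m}{m}=\frac pm\sum_{l=0}^{m-1}(1-p)^l .
\]
Thus $q_m$ decreases with $m$, and $p/m\le q_m\le\min\{p,1/m\}$.

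\section{Main Results}\label{sec:main}

Sections~\ref{sec:du} and~\ref{sec:dl} give the two halves of the
$d^2\log n$ law. Sections~\ref{sec:hu} and~\ref{sec:hl} deal with hidden
interference. Each theorem has the same number as its counterpart
in~\cite{ydn}.

\subsection{An Upper Bound for Determining $G_D$}\label{sec:du}

\begin{Theorem}\label{thm:upper}
Let $\delta>0$ and
\[
k\ge\frac{\log\binom n2+\log\frac1\delta}{-\log(1-q_{d+1}^2)} .
\]
For every $G_D\in\Gc_d$, the elimination estimator returns $G_D$ with
probability at least $1-\delta$.
\end{Theorem}

The proof, in Appendix~\ref{apx:upper}, follows~\cite{ydn}, except that
the independence of two leaders replaces a count of orderings.

\textbf{Remark:} Theorem~1 of~\cite{ydn} is this statement with the
smaller quantity $p/(d+1)$ in place of $q_{d+1}$, so it follows at once.

\subsection{A Minimax Lower Bound for Determining $G_D$}\label{sec:dl}

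\begin{Theorem}\label{thm:lower}
Let $d\le n/2$ and $M=d\lfloor n/(2d)\rfloor$. For every $k\ge0$ and
every estimator $\hat G_D$,
\[
\max_{G_D\in\Gc_d}\Pd(\hat G_D\ne G_D)\ge
1-\Bigl(1-\tfrac12(1-q_d^2)^k\Bigr)^{M}.
\]
This holds even if the estimator is given all traffic statuses and
back-off times.
\end{Theorem}

The proof is in Appendix~\ref{apx:lower}. We pair up cliques of size $d$,
place a perfect matching between the cliques of each pair, and keep each
of the $M$ matching edges according to a fair coin. A coin can affect a
session only if both ends of its edge lead their cliques. With
probability $(1-q_d^2)^k$ this never happens, and the estimator then gets
that coin wrong half of the time.

Substituting for $k$ gives the bound in its original form, as we check in
Appendix~\ref{apx:cor}.

\begin{Corollary}\label{cor}
Let $2\le d\le n/2$, $0<\alpha<1/8$ and $k\le\frac{\alpha}{3}d^2\log n$.
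Then every estimator satisfies
\[
\max_{G_D\in\Gc_d}\Pd(\hat G_D\ne G_D)\ge
\frac{\sqrt n}{1+\sqrt n}\,(1-2\alpha).
\]
\end{Corollary}

\textbf{Remark:} Theorem~2 of~\cite{ydn} assumes $n\ge7$,
$2\le d\le(3n-\sqrt{n^2+16n})/4$ and
$k\le\alpha d^2\log n/(2+\frac1{1-p})$. These conditions imply ours. Its
conclusion has the smaller factor $1-2\alpha-\sqrt{2\alpha/\log n}$ in
place of $1-2\alpha$. Corollary~\ref{cor} therefore contains it.

\textbf{Remark:} Our two bounds also match in $p$ and $\delta$. Let
$2\le d\le n/2$ and $\delta\le1/8$. By Theorem~\ref{thm:lower},
worst-case error at most $\delta$ forces
$\frac M2(1-q_d^2)^k\le-\log(1-\delta)\le2\delta$. Since $M>n/4$ and
$-\log(1-x)\le4x/3$ on $[0,1/4]$, this requires
\[
k\ge\tfrac34\max\{d,1/p\}^2\log\frac{n}{16\delta}.
\]
On the other hand, $(1-p)^m\le1/(1+pm)$ gives $1/q_m\le m+1/p$, so any
$k\ge(d+1+1/p)^2\log(n^2/\delta)$ suffices by Theorem~\ref{thm:upper}.
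The optimal number of observations is thus
$\Theta\bigl((d+1/p)^2\log(n/\delta)\bigr)$, with absolute constants.

\subsection{An Upper Bound for Determining $G_H$}\label{sec:hu}

\begin{Theorem}\label{thm:hupper}
Let $\delta>0$ and
\[
k\ge\frac{(s+1)\log n+\log\frac1\delta}
{-\log\bigl(1-q_{d+1}^2(1-p)^sp_{\min}\bigr)} .
\]
For every $G_D\in\Gc_d$ and $G_H\in\Hc_s(G_D)$, the hitting set estimator
returns $G_H$ with probability at least $1-\delta$.
\end{Theorem}

The proof, in Appendix~\ref{apx:hupper}, is that of~\cite{ydn} with a
union bound over the possible outputs added.

\textbf{Remark:} Theorem~3 of~\cite{ydn} has $\log(ns)$ in place of
$(s+1)\log n$, and $p/(d+1)$ in place of $q_{d+1}$. Its proof applies an
estimate valid for a fixed set to the set $\hat{\Sc}_j$, which depends on
the data. Appendix~\ref{apx:hupper} gives a network of $14$ APs for which
the printed statement fails. For fixed $s$, $p$, $p_{\min}$ and $\delta$,
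both versions have order $d^2\log n$.

\subsection{A Minimax Lower Bound for Determining $G_H$}\label{sec:hl}

\begin{Theorem}\label{thm:hlower}
Let $n\ge2d+s+1$, $0<\alpha<1/2$ and
$L=(2d+2)\lfloor(n-s+1)/(2d+2)\rfloor$. Suppose that
\[
k\le\frac{\alpha\log L}{-q_{d+1}^2(1-p)^{s-1}\log(1-p_{\min})}.
\]
There are a graph $G_D\in\Gc_d$ and a feedback rule obeying
Assumption~\ref{ass} such that every estimator, even one that knows
$G_D$, satisfies
\[
\max_{G_H\in\Hc_s(G_D)}\Pd(\hat G_H\ne G_H)\ge
\frac{\sqrt L}{1+\sqrt L}\,(1-2\alpha).
\]
\end{Theorem}

The proof, in Appendix~\ref{apx:hlower}, tosses coins for hidden arcs
instead of direct edges.

\textbf{Remark:} Theorem~4 of~\cite{ydn} assumes $d+1\le c_1n$,
$s-1\le c_2n$ and $2c_1+c_2<1$. In place of $L$ it has
$\mu=2c_1(\frac1{2c_1+c_2}-1)n$, and it subtracts a further term from
$1-2\alpha$. Its printed condition on $k$ omits the factor $\alpha$ that
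its proof requires, and we read it with that factor restored. Since
\[
0<\mu\le(1-2c_1-c_2)n\le n-(s-1)-(2d+2)<L,
\]
it follows from Theorem~\ref{thm:hlower}.

\section{Conclusions}\label{sec:concl}

Both halves of the $d^2\log n$ law come from one event, in which two
nodes lead two disjoint sets of about $d$ nodes each. In any graph, this
event certifies that a nonadjacent pair is nonadjacent. For cliques
joined by part of a matching, nothing is learned about a matched pair
until it occurs. The factor $d^2$ is the wait for one such event, and the
factor $\log n$ is the price of waiting for all of them.

\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

\begin{Lemma}\label{lem:pair}
If distinct nodes $i,j$ are nonadjacent in $G_D\in\Gc_d$, then
$\Pd(X_i=X_j=1)\ge q_{d+1}^2$.
\end{Lemma}

\begin{Proof}
The sets $\Ac=\{i\}\cup\Nc_i$ and $\Bc=(\{j\}\cup\Nc_j)\setminus\Ac$ are
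disjoint, have at most $d+1$ nodes each, and contain $i$ and $j$
respectively. So with probability at least $q_{d+1}^2$, node $i$ leads
$\Ac$ and node $j$ leads $\Bc$. In that case $i$ transmits and all of
$\Nc_i$ is silent. Every neighbor of $j$ outside $\Nc_i$ lies in $\Bc$,
so $j$ transmits too.
\end{Proof}

Adjacent nodes never transmit together. Hence the estimator errs only if
some nonadjacent pair never does, which has probability at most
$\binom n2(1-q_{d+1}^2)^k\le\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

\subsubsection{A guessing lemma}
Consider $M$ objects, called \emph{candidates}, that are partitioned into
\emph{blocks}.

\begin{Lemma}\label{lem:guess}
Suppose that a random variable $\omega$ determines which candidates are
\emph{exposed} in each of $k$ rounds. In a round, each block has at most
one exposed candidate, and each candidate is exposed with probability
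$r$. These outcomes are independent across blocks and rounds. Let $\Rc$
be the set of candidates ever exposed, and let $\Fc$ be a uniformly
random subset of the candidates, independent of $\omega$. If $\hat\Fc$ is
a function of $(\omega,\Fc\cap\Rc)$, then
\[
\Pd(\hat\Fc=\Fc)\le\Bigl(1-\tfrac12(1-r)^k\Bigr)^M .
\]
\end{Lemma}

\begin{Proof}
Given $\omega$ and $\Fc\cap\Rc$, the guess is fixed and $\Fc$ has
$2^{M-|\Rc|}$ equally likely values. Hence
$\Pd(\hat\Fc=\Fc)\le\Ed\,2^{-(M-|\Rc|)}$. This expectation is a product
over the blocks, so we may assume that there is only one block.

Let $U_t$ count the candidates not yet exposed after $t$ rounds. If
$U_{t-1}=u$, the count drops by one with probability $ur$ and otherwise
stays the same. For $0<z\le1$, the binomial theorem gives
\begin{align*}
\Ed[z^{U_t}\mid U_{t-1}=u]&=z^u+uz^{u-1}r(1-z)\\
&\le\bigl(z+r(1-z)\bigr)^u .
\end{align*}
Thus $\Ed z^{U_t}\le\Ed w^{U_{t-1}}$, where $1-w=(1-r)(1-z)$. Apply this
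$k$ times, starting from $t=k$ and $z=1/2$, and use $U_0=M$.
\end{Proof}

\subsubsection{Construct the graphs}
Form $\lfloor n/(2d)\rfloor$ disjoint groups of $2d$ nodes, and leave the
other nodes isolated. Split each group into two cliques
$\Ac=\{a_1,\ldots,a_d\}$ and $\Bc=\{b_1,\ldots,b_d\}$. The $d$ pairs
$\{a_l,b_l\}$ form one block of candidates, so there are $M$ candidates
in all. For a set $\Fc$ of candidates, let $G_\Fc$ consist of the cliques
together with the edges in $\Fc$. Every degree is at most $(d-1)+1$, so
$G_\Fc\in\Gc_d$.

Call a candidate \emph{exposed} in a session if its two ends are the
leaders of their cliques. This event does not depend on $\Fc$ and has
probability $q_d^2$. At most one candidate per block is exposed in a
session, independently across blocks and sessions.

\subsubsection{What one session reveals}
We claim that, given the traffic statuses and back-off times, $\Xv$
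depends on $\Fc$ only through the exposed candidates.

Isolated nodes have $X_i=Q_i$, and the groups do not interact, so
consider one group. If either clique has no contender, then the leader of
the other, if any, transmits alone. Otherwise let $a$ and $b$ lead $\Ac$
and $\Bc$, say with $T_a<T_b$. Then $a$ transmits and the rest of $\Ac$
is silent. The only transmitter in $\Bc$ is therefore its earliest
contender not adjacent to $a$, if there is one. When
$\{a,b\}\notin\Fc$, this is $b$. When $\{a,b\}\in\Fc$, it is the second
contender of $\Bc$, if any, because $a$ has no other neighbor in $\Bc$.
So the outcome is determined by whether $\{a,b\}\in\Fc$. The pair
$\{a,b\}$ is either an exposed candidate or not a candidate at all, and
the claim follows.

\subsubsection{Put the pieces together}
Draw $\Fc$ uniformly and let $G_D=G_\Fc$. Let $\omega$ consist of all
traffic statuses, all back-off times, and any randomness used by the
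estimator. Let $\hat\Fc$ be the set of candidates that are edges of
$\hat G_D$. By the claim, $\hat\Fc$ is a function of
$(\omega,\Fc\cap\Rc)$. Lemma~\ref{lem:guess} with $r=q_d^2$ gives
\[
\Pd(\hat G_D=G_\Fc)\le\Bigl(1-\tfrac12(1-q_d^2)^k\Bigr)^M .
\]
The left side is an average over $\Fc$, so the same bound holds for at
least one graph $G_\Fc$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}\label{apx:cor}

Theorem~\ref{thm:lower} bounds the error from below by
$f(y)=1-(1-y/2)^M$, where
\[
y=(1-q_d^2)^k\ge e^{-4k/(3d^2)}\ge n^{-\alpha/2}.
\]
Here we used $q_d^2\le1/d^2\le1/4$. Note also that $M\ge d\ge2$ and
$n<2M+2d\le4M$.

If $n\le50$, then $\log n<4$, so $y\ge1-2\alpha$. By concavity,
$f(y)\ge yf(1)=y(1-2^{-M})$. This suffices, because
$2^M\ge1+2\sqrt M\ge1+\sqrt n$.

If $n>50$, we use $y\ge n^{-1/16}$ and
$(1-y/2)(1+y^2)=1-y(1-y)^2/2\le1$ to get
\[
(1-y/2)^{-M}\ge1+My^2\ge1+\tfrac14n^{7/8}\ge1+\sqrt n .
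\]
Hence $f(y)\ge\sqrt n/(1+\sqrt n)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:hupper}}\label{apx:hupper}

\subsubsection{The bound}
The true set $\Sc_j$ is a hitting set. So if $\hat\Sc_j\ne\Sc_j$, then
$\hat\Sc_j$ has at most $s$ members and omits a member of $\Sc_j$.

Fix $j$, a set $\Sc\subseteq\Vc\setminus\{j\}$ with $|\Sc|\le s$ and
$\Sc_j\not\subseteq\Sc$, and a node $i\in\Sc_j\setminus\Sc$. With
probability at least $(1-p)^s$ we have $\Qv_\Sc=\ov$. Given this, the
protocol runs on $G_D$ with $\Sc$ deleted, where Lemma~\ref{lem:pair}
applies. Together with~(\ref{eq:pmin}) this gives
\[
\Pd(X_i=X_j=1,\ \Xv_\Sc=\ov,\ Y_j=0)\ge\rho,
\]
where $\rho=q_{d+1}^2(1-p)^sp_{\min}$. One such session rules out $\Sc$.
There are at most $n^{s+1}$ pairs $(j,\Sc)$, so the error probability is
at most $n^{s+1}(1-\rho)^k\le\delta$. \hfill$\blacksquare$

\subsubsection{A counterexample to the printed version}
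Take $n=14$, $d=s=1$, $\delta=1/10$, $p=1-\epsilon$ and
$p_{\min}=\epsilon$, and let $\epsilon\to0$. The least $k$ allowed by
\cite[Theorem~3]{ydn} satisfies $k\epsilon^2/4\to\log140$.

Let $G_D$ consist of four disjoint edges and six isolated nodes. Fix an
end $i$ of one edge. Each of the six ends $j$ of the other edges has
$\Sc_j=\{i\}$, and fails independently with probability $\epsilon$ when
it transmits together with $i$. There are no other hidden arcs.

For such a $j$ and an isolated node $v$, the event that $j$ fails while
$v$ is silent has probability $q_2^2\epsilon^2\sim\epsilon^2/4$ in one
session. Any two of these $36$ events occur together with probability at
most $\epsilon^3$. Let $\Dc_{jv}$ be the event that the one indexed by
$(j,v)$ occurs in none of the $k$ sessions. Then
$\Pd(\Dc_{jv})\to1/140$, and the probability of each pairwise
intersection tends to $1/140^2$. By Bonferroni's inequality,
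\[
\liminf_{\epsilon\to0}\Pd\Bigl(\bigcup_{j,v}\Dc_{jv}\Bigr)\ge
\frac{36}{140}-\frac{630}{140^2}=0.225 .
\]
On $\Dc_{jv}$, either $j$ never fails and $\hat\Sc_j$ is empty, or
$\{v\}$ ties with $\{i\}$. In both cases the estimator errs with
conditional probability at least $1/2$. Its error probability thus
exceeds $0.11>\delta$ for small $\epsilon$.

\subsection{Proof of Theorem~\ref{thm:hlower}}\label{apx:hlower}

\subsubsection{Construct the graphs}
The masking nodes and the feedback rule below are those of~\cite{ydn},
except that all groups share the same masking nodes. Set aside a set
$\Zc$ of $s-1$ nodes. From the rest, form $L/(2d+2)$ groups, each made of
two cliques $\{a_1,\ldots,a_{d+1}\}$ and $\{b_1,\ldots,b_{d+1}\}$. The
graph $G_D$ has no other edges. The block of candidates of a group
consists of the arcs of the cycle
\[
a_1\to b_1\to a_2\to b_2\to\cdots\to b_{d+1}\to a_1 .
\]
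There are $L\ge4$ candidates, and no two join the same pair of nodes.

Let $\Fc$ be a uniformly random set of candidates. Let $G_H$ consist of
$\Fc$ and all arcs from $\Zc$ to the clique nodes, so that
$G_H\in\Hc_s(G_D)$. In each session, give each node $j$ an independent
Bernoulli$(p_{\min})$ variable $C_j$. A transmission of $j$ fails exactly
when $C_j=1$ and some member of $\Sc_j$ transmits. This rule obeys
Assumption~\ref{ass}.

\subsubsection{What one session reveals}
Call a session \emph{quiet} if $\Qv_\Zc=\ov$, and let $K$ be the number
of quiet sessions. Call a candidate $(i,j)$ \emph{exposed} if the session
is quiet, $i$ and $j$ lead their cliques, and $C_j=1$. The pattern $\Xv$
does not depend on $\Fc$, and $\Yv$ depends on $\Fc$ only through the
exposed candidates.

Condition on the traffic statuses of $\Zc$ in all sessions, and include
the $C_j(t)$ in $\omega$. Lemma~\ref{lem:guess}, with the quiet sessions
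as rounds and $r=q_{d+1}^2p_{\min}$, bounds the conditional probability
of success by $(1-\frac12(1-r)^K)^L$.

\subsubsection{Put the pieces together}
Let $\lambda=-q_{d+1}^2\log(1-p_{\min})$ and
$\kappa=(\log L)/(2\lambda)$. By hypothesis
$\Ed K=k(1-p)^{s-1}\le2\alpha\kappa$, so Markov's inequality gives
$\Pd(K\le\kappa)\ge1-2\alpha$. Bernoulli's inequality gives
$1-r\ge e^{-\lambda}$, so $K\le\kappa$ implies $(1-r)^K\ge1/x$, where
$x=\sqrt L\ge2$. Finally,
\[
\Bigl(1-\frac1{2x}\Bigr)^{-x^2}\ge e^{x/2+1/8}\ge1+x .
\]
The first step uses $-\log(1-h)\ge h+h^2/2$. The second holds at $x=2$,
since $e^{9/8}>3$, and beyond that point the exponential has slope
greater than one. So whenever $K\le\kappa$, the conditional error
probability is at least $x/(1+x)$. The error averaged over $\Fc$ is
therefore at least $(1-2\alpha)x/(1+x)$, and so is the largest error.
\hfill$\blacksquare$

\end{document}
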